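# Guided Partitions Beyond Invertibility: A Runge–Lavrentiev Theorem in Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition-guided GANs steer each generator with a guide built from a feature map and a linear head. The guide should have no local optima outside its cell, its gradient should be bounded below, and the cell should be connected. The existing guarantee requires an invertible feature map, which cannot separate two linked circles.

We determine exactly which data admit such a partition. In $\mathbb R^d$, $d\ge3$, one exists if and only if no class encloses a point of another. Moreover, the Jacobian of the feature map can have condition number bounded **in terms of $d$ alone**, however many classes there are and however close or entangled they are.

The main ingredient is an analogue in every dimension of the approximation theorems of Runge and Lavrentiev, with quasiregular maps of universally bounded distortion replacing complex polynomials. In particular, every continuous map on a compact set with empty interior and connected complement is a uniform limit of such maps.

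## 1. Introduction

A single Lipschitz generator cannot reproduce a distribution on separated manifolds. Armandpour, Sadeghian, Li and Zhou [2] therefore divide the data space among several generators. Their partitioner has logits $(f_1,\dots,f_k)=W\phi$, where $\phi:\mathbb R^d\to\mathbb R^d$ is a feature map. The $i$-th guide and cell are

$$R_i(x)=\sum_j\big(f_j(x)-f_i(x)\big)_+,\qquad A_i=\{R_i=0\}.$$

They obtain guides without spurious optima, and connected cells, by making $\phi$ invertible. They close by asking for a more flexible partitioner with the same guarantee.

In the plane, complex analysis suggests an answer. A nonconstant polynomial is an open map, so it creates no local optima. Its Jacobian has condition number one away from finitely many points. By Runge's theorem, polynomials can send disjoint compact sets near arbitrary prescribed values whenever their complement is connected.

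In higher dimensions, conformal maps are rigid. Their usual replacements, quasiregular maps, are not closed under addition, and their distortion can multiply under composition. Neither step of Runge's proof, forming rational functions and then pushing their poles away, is available.

We show that the conclusion survives. Our contributions are:

- An approximation theorem of Runge–Lavrentiev type in every $\mathbb R^d$, with distortion independent of the set, the target map and the accuracy.
- A necessary and sufficient condition for a guided partition to exist, with no smoothness or dimension assumption on the classes.
- A proof that continuously differentiable logits cannot achieve the same guarantees, whatever their architecture.

## 2. Enclosure and linking problems

Let $M_1,\dots,M_k\subset\mathbb R^d$ be disjoint nonempty compact sets. Logits *separate* them if $f_i>f_j$ on $M_i$ for all $j\ne i$. A compact set *encloses* a point if that point lies in a bounded component of its complement.

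**Theorem 1.** *Suppose continuous logits separate $M_1,\dots,M_k$.*

1. *If $M_i$ encloses a point of another class, then $R_i$ has a local optimum outside $A_i$.*
2. *Suppose $k=2$, the logits are $C^1$, and $M_1,M_2\subset\mathbb R^3$ are closed curves with nonzero linking number. Then there is no $b_0>0$ such that $\|\nabla R_i\|\ge b_0$ outside $A_i$ for both $i$.*

Enclosure thus obstructs every partitioner, and linking obstructs smooth ones. We will see that enclosure is the only obstruction for piecewise smooth partitioners. All proofs are in the Appendix.

## 3. Related work

**Topology of classifiers.** The partitioner of [2] uses invertible residual networks [4]. Olah [9] observed that invertible layers cannot separate linked classes. Ren and Lim [11] prove related obstructions and overcome them by folding. Folds are not open maps and can create the optima that a guide must avoid.

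**Quasiregular maps.** Alexander [1] constructed branched covers of the sphere by sending a simplex either to a simplex or to its complement. Martio and Srebro [8] used this idea to construct maps with bounded distortion and poles. Zorich [16] gave the higher-dimensional analogue of the exponential function.

The closest earlier work consists of the three-dimensional extension theorem of Berstein and Edmonds [5] and the constructions of Rickman [12], Drasin and Pankka [6], and Pankka and Wu [10]. These exploit the freedom to add sheets to a cover. We borrow that principle, Alexander's trick and Zorich's map. Our subdivision of holes is also in the spirit of Rickman's nonremovable Cantor sets [14].

The step specific to the present proof is an extension that absorbs all holes and then returns to a *fixed* class of local models. It can therefore be repeated indefinitely without accumulating distortion. We know of no earlier Runge or Lavrentiev theorem in $d\ge3$ with distortion depending only on $d$.

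## 4. Method

We first state the approximation theorem, then apply it to guides, and finally compare it with the planar theory.

### 4.1 Well-conditioned feature maps

**Theorem 2.** *For every $d\ge3$ there is $K(d)<\infty$ with the following property. Let $E\subset\mathbb R^d$ be compact with connected complement. Let $f:E\to\mathbb R^d$ be continuous, with locally constant restriction to $\overline{\operatorname{int}E}$. For every $\varepsilon>0$ there is a locally Lipschitz, piecewise smooth map $\phi:\mathbb R^d\to\mathbb R^d$ such that:*

1. *$|\phi-f|<\varepsilon$ on $E$.*
2. *On every piece, $\det D\phi>0$ and $\|D\phi\|\,\|(D\phi)^{-1}\|\le K(d)$. Also, $\|(D\phi)^{-1}\|$ is bounded.*
3. *$\phi$ is proper, open and finite-to-one.*
4. *The preimage of every convex cone with apex $0$ and nonempty interior is path connected.*

*The map can be chosen piecewise affine on any prescribed ball.*

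There are two main cases: locally constant targets on arbitrary $E$, and arbitrary continuous targets when $E$ has empty interior.

The construction begins with an approximation defined outside finitely many holes. We enclose $E$ in a smooth, possibly very contorted, ball that avoids the holes. We then extend the map across a sequence of thin shells until the ball is round. The number of shells depends on the data, but the distortion does not.

### 4.2 Guided partitions

**Theorem 3.** *Let $d\ge3$, and let $M_1,\dots,M_k\subset\mathbb R^d$ be disjoint nonempty compact sets. The following are equivalent.*

*(a) No class encloses a point of another.*

*(b) Some continuous logits separate the classes, and no $R_i$ has a local optimum outside $A_i$.*

*(c) Statement (b) holds with logits $W\phi$ for which, in addition:*

- *every $A_i$ is path connected;*
- *for some $b_0>0$, $\|\nabla R_i\|\ge b_0$ almost everywhere outside $A_i$, for every $i$;*
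- *the Jacobian of $\phi:\mathbb R^d\to\mathbb R^d$ has condition number at most $K(d)$ almost everywhere.*

The last property has a direct meaning for guidance. If $v$ is the guide's gradient in feature space, gradient flow on the input moves the feature in direction $-D\phi\,D\phi^{T}v$. The cosine between this direction and $-v$ is at least $1/K(d)$, independently of the data.

### 4.3 Connection to complex approximation

Lavrentiev [7] characterized the planar compact sets on which complex polynomials approximate all continuous functions. The same characterization holds in space.

Recall that a continuous map $\phi\in W^{1,d}_{\rm loc}$ is *$K$-quasiregular* if $\|D\phi\|^d\le K\det D\phi$ almost everywhere.

**Corollary 4.** *For a compact set $E\subset\mathbb R^d$, $d\ge3$, the quasiregular maps $\mathbb R^d\to\mathbb R^d$ are dense in $C(E,\mathbb R^d)$ if and only if $E$ has empty interior and connected complement. In that case, the proper $K(d)^{d-1}$-quasiregular maps are already dense.*

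## 5. Examples

**Linked manifolds.** A compact union of finitely many manifolds of dimension at most $d-2$ has connected complement. Theorem 3 therefore separates any disjoint family of them. Theorem 2 also reproduces on them, to any accuracy, any continuous classifier with at most $d$ logits.

**Solid classes.** A cube with a knotted tunnel can be separated from a closed loop running through the tunnel. The bound $K(3)$ depends on neither the knot nor the tunnel's width.

**Nested spheres.** Two concentric spheres admit no guided partition. After an arbitrarily small open cap is removed from the outer sphere, they do, with the same bound $K(d)$.

## 6. Conclusion

The guarantees sought in [2] are compatible with every compact dataset that the maximum principle allows. They can be combined with a universal bound on the local conditioning of the feature map.

These are existence results. On a bounded region, the feature map is piecewise affine and hence exactly a ReLU network [3]. We do not bound its size, give a training procedure or compute $K(d)$. The constant $b_0$ depends on the data. We also do not treat arbitrary quasiregular targets on the interior of $E$, which would give a full analogue of Mergelyan's theorem.

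## Appendix A. Proofs

### A.1 Tools

We abbreviate piecewise affine to PL. A PL map is *positive* if every affine piece has positive determinant. A positive map is a local homeomorphism away from the codimension-two skeleton.

Nonconstant quasiregular maps are open, discrete and sense-preserving. Proper ones lift paths from any prescribed starting preimage [13, Chapters I–II].

We use the following facts of PL topology [15, Chapters 1, 3, 4].

- A PL homeomorphism between the boundaries of two balls extends to the balls.
- A regular neighborhood of a collapsible polyhedron is a ball.
- Removing from a ball a smaller ball that meets its boundary in a disc leaves a ball, after taking the closure.
- Two orientation-preserving embeddings of a finite union of disjoint balls into the interior of a ball differ by a PL homeomorphism fixing the boundary (the disc theorem).

The *Kuhn triangulation* of mesh $S$ divides each cube of $S\mathbb Z^d$ according to the order of the coordinates. Halving the mesh refines it. Transported by an affine map, it subdivides an $m$-simplex into $\Lambda^m$ simplices whose shapes, up to scale, come from a list independent of $\Lambda$.

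**Prisms.** We triangulate a prism $[x_0,\dots,x_m]\times[0,1]$ by the staircase simplices

$$[(x_0,0),\dots,(x_i,0),(x_i,1),\dots,(x_m,1)].$$

Let $w_0,\dots,w_{d-1}$ be linearly independent. The assignment

$$(x_i,0)\mapsto w_i,\qquad (x_i,1)\mapsto2w_i \tag{1}$$

maps the prism homeomorphically onto a truncated cone. Its determinants all have the same sign, determined by that of $\det(w_0,\dots,w_{d-1})$.

**Shell move.** Suppose an affine map $A$ reverses orientation on a simplex $\Delta$. Let $\Delta'$ be the concentric half-size simplex, $T=A(\Delta)$, and $T'$ the concentric double of $T$.

Map the shell between $\partial\Delta$ and $\partial\Delta'$ onto the shell between $\partial T$ and $\partial T'$, using staircase triangulations. The radial direction is reversed, so this map is positive. It agrees with $A$ on $\partial\Delta$.

We leave the map undefined inside $\Delta'$ and call $\Delta'$ a *hole*. On its boundary, the map again agrees with an orientation-reversing affine map.

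**Patterns and types.** A construction has *finitely many patterns* if its pieces come from a finite list, up to translations and scalings by powers of two in the domain and the target. Its condition number is then bounded in terms of the list.

A *type* $\tau$ consists of a finite set $\mathcal N\subset\mathbb Z^d$ and a finite set $\mathcal A$ of matrices with positive determinant. A map has type $\tau$ if:

- its creases lie in a locally finite family of hyperplanes $\langle n,x\rangle=b$, with $n\in\mathcal N$ and $b$ a dyadic rational;
- its linear parts lie in $2^{\mathbb Z}\mathcal A$.

Finitely many positive patterns, placed with dyadic vertices, determine a type.

### A.2 The initial approximation

**Lemma 1.** *There is a type $\tau_0$, depending only on $d$, with the following property. For $E,f,\varepsilon$ as in Theorem 2, there is a map $F$ of type $\tau_0$ with $|F-f|<\varepsilon$ on $E$. It is defined on all of $\mathbb R^d$ except finitely many disjoint closed simplices that avoid $E$.*

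*Proof.* Put $C=\overline{\operatorname{int}E}$. By extension, cutoff and smoothing, choose a smooth $\tilde f$ within $\varepsilon/3$ of $f$ on $E$. We may take it locally constant, with dyadic values, near $C$ and outside a large ball.

Let $g(x)=\tilde f(x)+\delta x$, where $\delta$ is a power of two and $\delta|x|<\varepsilon/3$ on $E$. Let $\lambda(x)$ be the least power of two that is at least $\delta+\|D\tilde f(x)\|$. On a Kuhn triangulation of sufficiently small mesh $S\in2^{\mathbb Z}$, the values of $\lambda$ at adjacent vertices differ by at most a factor of two.

At vertices near $C$, and at those sufficiently far away, set $F(v)=g(v)$. Treat the remaining vertices one at a time. Choose

$$F(v)\in S\lambda(v)\mathbb Z^d,\qquad |F(v)-g(v)|\le C_dS\lambda(v),$$

outside the affine hull of the previously assigned values in each simplex containing $v$. This is possible because a bounded number of hyperplanes cannot cover a sufficiently large lattice cube.

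The affine interpolant is nondegenerate and has finitely many patterns, from a list depending only on $d$. Only finitely many simplices have negative determinant, and they avoid $C$.

Fix $\kappa=\kappa(d)>0$ such that a Kuhn simplex $\Delta$ contains the ball of radius $4\kappa\operatorname{diam}\Delta$ about its barycenter. The set $E$ is nowhere dense in each negative simplex $\Delta$. Hence there is a path $\Gamma$ in $\mathbb R^d\setminus E$ that starts within $\kappa\operatorname{diam}\Delta$ of the barycenter and tends to infinity. It has positive distance from $E$.

Subdivide $\Delta$ into $4^d$ Kuhn simplices and apply the shell move to each. This produces $4^d$ disjoint holes. The image of each hole's boundary has half the diameter of $F(\Delta)$.

Since $\Gamma$ leaves $\Delta$, it contains $4^d$ points inside $\Delta$ whose distances from each other and from $\partial\Delta$ are at least $c_d\operatorname{diam}\Delta$. By the disc theorem, move the holes to smaller homothetic copies near these points, using a PL homeomorphism fixing $\partial\Delta$.

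Use a fixed small homothety ratio in $2^{\mathbb Z}$, and choose positions from a fixed fine dyadic grid relative to $\Delta$. We can arrange that $\Gamma$ passes within $\kappa$ times the diameter of each new hole from its barycenter. Only finitely many homeomorphisms are needed. A small perturbation makes the vertices of the resulting patterns dyadic, keeping boundary vertices in their faces and retaining the affine boundary maps.

Repeat this operation inside each new hole. The list of patterns is the same at every generation. After finitely many generations, all holes are closer to $\Gamma$ than $E$ is.

Image diameters halve at each generation, so all values remain within $C_dS\sup\lambda$ of $g$. Choose $S$ to make this less than $\varepsilon/3$. ∎

### A.3 Extension without accumulating distortion

For a compact domain $D$ with smooth connected boundary, let $\theta(D)$ be one hundredth of the maximal tubular radius of $\partial D$.

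**Lemma 2.** *There is a type $\tau_1$ depending only on $d$, and a constant $K_\tau$ for every type $\tau$, with the following property.*

*Let $F$ be positive near $D$ and of type $\tau$ near $\partial D$. Let $D'$ be a compact domain within distance $\theta(D)$ of $D$, with $D\subset\operatorname{int}D'$. For every compact $C\subset\operatorname{int}D$, there is a positive map $F'$ near $D'$ such that:*

- *$F'=F$ on $C$;*
- *$F'$ has type $\tau_1$ near $\partial D'$;*
- *its condition number is at most the larger of $K_\tau$ and that of $F$.*

*Proof.* Constants are chosen in the following order. The integer $N_0$ and the type $\tau_1$ depend only on $d$. The integers $\Lambda$ and $L$ depend also on $\tau$. The mesh $S\in2^{\mathbb Z}$ is chosen last, as small as needed.

**Step 1: a polyhedral boundary.** Take the Kuhn triangulation of mesh $S$. At its vertices near $\partial D$, round the signed distance from $\partial D$ to the nearest point of $\eta S(\mathbb Z+\frac12)$, and interpolate.

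For small $\eta=\eta(d)$ and small $S$, the interpolant's gradient is within $1/10$ of the outward unit normal field $\nu$. Its zero set $P$ is a connected PL hypersurface meeting each normal segment once.

Barycentrically subdivide the cells of $P$, and call the resulting simplices *coarse*. Up to scaling by $S$ and lattice translation, they come from a finite list depending only on $d$.

For small $S$, all creases of $F$ near $P$ lie in the periodic arrangement

$$\langle n,x\rangle\in S\mathbb Z,\qquad n\in\mathcal N.$$

Linear parts on adjacent cells agree along their common facet, so their scalar factors have bounded ratio. Thus $F$ has finitely many patterns near the coarse simplices, depending only on $\tau$. In particular, each coarse simplex has a subdivision into at most $N(\tau)$ simplices on which $F$ is affine.

At each coarse vertex $v$, let $\lambda(v)\in2^{\mathbb Z}$ be the scalar factor of an adjacent linear part. Define

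$$c(v)=F(v),\qquad \rho(v)=S\lambda(v),$$

and extend both affinely. On a coarse simplex, $\rho$ varies by a factor at most $C_\tau$, and $c$ varies by at most $C_\tau\rho$.

**Step 2: a finely wound collar.** Let $\Lambda$ be a large power of two, and put $s=S/\Lambda$. Give each coarse $(d-1)$-simplex its Kuhn subdivision into $\Lambda^{d-1}$ pieces, and then subdivide barycentrically. The vertices now have $d$ colors, and adjacent top-dimensional simplices have opposite color orientations.

Fix a $d$-simplex $B$ centered at $0$. Map the simplices of one orientation onto a facet of $B$ according to color. Cone each of the others from its barycenter, and map it onto the remaining facets. This defines a simplicial, orientation-preserving map $u:P\to\partial B$.

In each top-dimensional simplex of $u$, call the concentric half-size simplex a *patch*. Triangulate the surrounding shells in a fixed way, obtaining a triangulation $\mathcal T$ of $P$.

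At the vertices of each patch, replace $c$ and $\rho$ by their values at its center. Interpolate $c$ and $w=\rho u$ over $\mathcal T$. In particular, $c$ and $\rho$ are constant on each patch.

On $P\times[s,Ls]$, define

$$G(x,js)=c(x)+2^jw(x),\qquad 1\le j\le L, \tag{2}$$

and interpolate on staircase prisms.

Across a simplex of $\mathcal T$, both $c$ and $\rho$ vary by at most $C_\tau\rho/\Lambda$. After normalization, (2) therefore differs by $O(C_\tau/\Lambda)$ from one of finitely many maps (1). For large $\Lambda$ it is positive, with condition number bounded in terms of $d$.

**Step 3: joining the collar to $F$.** Set $G(x,0)=F(x)$. Triangulate the prisms $\sigma\times[0,s]$ over all coarse faces $\sigma$, in order of increasing dimension, by coning their boundaries from their centers.

Assign to each center a value within $\rho(v)$ of $c(v)$, for a vertex $v$ of $\sigma$. Avoid the finitely many affine subspaces that would make a simplex degenerate. Make this choice a function of the prism's pattern.

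The number of $d$-simplices over a coarse $(d-1)$-simplex is at most

$$C_d\big(N(\tau)+\Lambda^{d-1}\big)\le N_0\Lambda^{d-1}, \tag{3}$$

where $N_0=\lceil2C_d\rceil$, provided $\Lambda^{d-1}\ge N(\tau)$.

Apply the shell move to every negative simplex. The map $G$ is now positive outside disjoint holes. By (3), we can assign every hole to a patch over the same coarse simplex, with at most $N_0$ holes per patch. The essential point is that $N_0$ does not depend on $\tau$.

For a patch, put

$$V=c+2^L\rho B.$$

Choose $L=L(\tau)$ so large that $\operatorname{int}V$ contains all values of $G$ in the corresponding prism $\sigma\times[0,s]$. The collar beneath the patch also maps into $\operatorname{int}V$, except for its top face, which maps into $\partial V$.

**Step 4: removing the holes.** Choose $N_0$ disjoint small $(d-1)$-simplices, called *ports*, in fixed relative positions inside each patch. Give every hole its own port at level $Ls$.

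To *cross-glue* two sheets along a slit means to cut both open there and glue each side of one cut to the opposite side of the other.

We first describe the intended change to $u$ on a port. Fix a small $(d-2)$-simplex $\ell$ in its interior. Fix another, $\ell'$, in the interior of a facet of $B$, away from the port's image. Cross-glue the port to a copy of $\partial B$ along $u(\ell)$. Cross-glue that copy to a second copy along $\ell'$.

The result is the connected sum of a disc with two spheres, hence a disc. Identify it with the port by a fixed PL homeomorphism that is the identity on the boundary. Projection to $\partial B$ gives a *port model*. There are finitely many port models, depending only on $d$.

We claim that the hole can be removed at the sole cost of installing this model.

Let $T\subset\operatorname{int}V$ be the simplex bounded by the image of the hole's boundary. Attach the shell $V\setminus\operatorname{int}T$ along that boundary, mapping it by inclusion. This continues the map across $\partial T$ and leaves a cavity whose boundary maps homeomorphically onto $\partial V$.

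Join the cavity to the port by a polygonal arc. Run it through the attached shell, the prism over the coarse simplex, and the collar beneath the patch. It can avoid the other holes and the codimension-two skeleton.

Because $d\ge3$, general position makes different arcs disjoint and the image of each arc embedded. That image is a proper arc in $V$. We choose its ends in the rescaled copies of $\ell'$ and $u(\ell)$ on $\partial V$.

Thicken the image to a thin band $I^{d-2}\times I$. Widen it in thin collars of its ends so that it ends exactly in those two slits. The map is a local homeomorphism along the arc and injective on these collars, so the band lifts. Cross-glue a new copy of $V$ along the lifted band, again mapping it by inclusion.

To check the topology, take a thin regular neighborhood $X$ of the hole, arc and port. It is a ball. Cutting along the band is topologically the same as removing a tube from the cavity to the port.

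The cavity and tube together form a ball meeting $\partial X$ in a disc. Their complement in $X$ is therefore a ball. Its boundary consists of the cut cylinder $S^{d-2}\times I$ and two discs.

The cut copy of $V$ is $V$ with a tube removed. Gluing the preceding ball along the cylinder refills that tube. The resulting space is thus a ball, whether or not the image arc is knotted.

Its boundary is $\partial X$ with the port replaced by the port model. Extend the prescribed boundary identification to a PL identification with $X$. Across every interior facet, the two sides map to opposite sides, so the new map is positive. This proves the claim.

All these operations take place in the column over one coarse simplex and fix its side boundary. The columns have finitely many patterns, depending only on $\tau$. Choose one set of operations for each pattern.

We obtain a positive map on all of $P\times[0,Ls]$, with condition number bounded in terms of $\tau$.

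**Step 5: returning to a fixed type.** Let $u'$ be $u$ with the port models installed. Put $w'=\rho u'$ on the patches and $w'=w$ elsewhere.

There is a refinement $\mathcal T'$ of $\mathcal T$ on which $u'$ is affine. The shapes of its simplices and their images under $u'$ come from a finite list depending **only on $d$**. Continue the map by

$$G(x,js)=c(x)+2^jw'(x),\qquad j\ge L. \tag{4}$$

As in Step 2, for large $\Lambda$ this is positive, with condition number bounded in terms of $d$.

The map $\Psi(x,t)=x+t\nu(x)$ embeds $P\times[0,2\theta(D)]$ with local bi-Lipschitz constant bounded in terms of $d$. Replace it by its interpolant on the staircase prisms over $\mathcal T'$. At levels $j>L$, also make two roundings:

- Round the values of $\Psi$ at vertices to $\eta's\mathbb Z^d$.
- Round the values of $G$ at vertices to a lattice whose spacing is a power of two comparable to $\eta'2^j\rho$.

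Here $\eta'=\eta'(d)$ is a sufficiently small power of two. For small $S$, the resulting map $\tilde\Psi$ is a small Lipschitz perturbation of $\Psi$. It is still an embedding and is the identity on $P$. The rounded map $G$ is still positive.

Above level $L+1$, the edge vectors in both domain and target are integer multiples of the relevant lattice spacing, with coefficients bounded in terms of $d$. Hence $G\circ\tilde\Psi^{-1}$ has a type $\tau_1$ there that depends only on $d$.

Define $F'=F$ inside $P$ and $F'=G\circ\tilde\Psi^{-1}$ outside. For small $S$, the set $C$ lies inside $P$, while $\partial D'$ lies above level $L+1$. ∎

### A.4 Proof of Theorem 2

**Reaching a round ball.** Take $F$ from Lemma 1, and a closed ball $B_0$ centered at the origin with $E$ in its interior.

There is a compactly supported diffeomorphism $h$, equal to the identity near $E$, that moves all holes outside $B_0$. Indeed, shrink each convex hole within its own neighborhood, then push it along an arc in the connected complement of $E$.

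Set $D_t=h^{-1}(tB_0)$ for $t\ge1$. Then $F$ is defined near $D_1$, and $E\subset\operatorname{int}D_1$. For large $t$, the domain $D_t$ is a round ball.

On a compact interval of $t$, the numbers $\theta(D_t)$ have a positive lower bound. Finitely many applications of Lemma 2 therefore reach an arbitrarily large round ball without changing the map on $E$.

The first application has input type $\tau_0$, and all later ones have input type $\tau_1$. The condition number is consequently bounded in terms of $d$ alone.

**Extending to infinity.** Let the round ball have radius $r$. Perform Steps 1–4 once more, and use (4) for all $j\ge L$, without rounding. Place the vertex $(x,js)$ at

$$(1+s/r)^j x.$$

The resulting prisms fill the exterior of $P$ and have uniformly nondegenerate shapes.

From some large level onward, omit $c$ from (4). At the transition this is an arbitrarily small relative perturbation, so positivity and the distortion bound persist.

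We obtain a proper positive map $F:\mathbb R^d\to\mathbb R^d$. Its singular values at level $j$ are comparable to

$$\frac{2^j\rho}{s(1+s/r)^j},$$

which tends to infinity. They are therefore bounded below globally. Since $F$ is proper and quasiregular, it is open and finite-to-one.

**Connecting preimages of cones.** At large levels, the column over each top-dimensional simplex $\sigma\in\mathcal T'$ maps homeomorphically onto a truncated cone over $u'(\sigma)$.

Let $Y\subset S^{d-1}$ be the radial projection of the image of the codimension-two skeleton of $\mathcal T'$. For large $r_0$, the map $F$ is a finite covering over

$$O=\{y:|y|>r_0,\ y/|y|\notin Y\}.$$

This covering is connected because $P$ is connected.

Since $S^{d-1}$ is simply connected, $\pi_1(S^{d-1}\setminus Y)$ is generated by finitely many lassos. Each follows a path toward $Y$, makes an arbitrarily small loop, and returns. Let $\gamma$ run out to $Y$ and back along each of these paths in turn.

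Choose a smooth path $Q(t)\in SO(d)$ with $\|Q'\|\le1$, equal to the identity until a very large time. Arrange that $Q^{-1}$ subsequently traverses every member of a countable dense family of smooth paths infinitely often, up to reparametrization. Define

$$\Theta(y)=Q(\log|y|)y,\qquad \phi=\Theta\circ F,$$

with $\Theta(0)=0$. Both $\Theta$ and its inverse are $2$-Lipschitz. Hence $\phi$ satisfies statements 1–3, and it agrees with $F$ on any prescribed ball.

Let $Z$ be a convex cone with an interior unit vector $e$. At radius $\exp t$, the set $\Theta^{-1}(Z)$ contains a cap of fixed angular size about $Q(t)^{-1}e$. On some arbitrarily late interval, this direction follows $\gamma$ as closely as desired.

Thus $\Theta^{-1}(Z)\cap O$ contains loops with a common base point $y_0$ representing all the lassos. To realize a given lasso, follow the moving cap to its small loop, traverse that loop, and return. Earlier excursions stop just short of $Y$ and cancel.

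Lifting these loops connects all points of $F^{-1}(y_0)$ inside $\phi^{-1}(Z)$. Any other point of $\phi^{-1}(Z)$ connects to this fiber by lifting a segment in $Z$. This proves statement 4. ∎

### A.5 Proof of Theorem 1

For statement 1, let $U$ be a bounded component of $\mathbb R^d\setminus M_i$ containing a point of another class. The guide $R_i$ vanishes on $\partial U$ and is positive at that point. It therefore has a positive local maximum in $U$.

For statement 2, suppose $b_0$ exists and put $g=f_1-f_2$. By continuity, $\|\nabla g\|\ge b_0$ on the closure of $\{g\ne0\}$. Off that closure, $\nabla g=0$. Connectedness of $\mathbb R^3$ forces $\|\nabla g\|\ge b_0$ everywhere.

A partition of unity gives a bounded smooth vector field along which $g$ increases at rate at least $b_0/2$. Its flow carries any singular disc spanning $M_1$ into $\{g>0\}$ in finite time. The boundary stays in $\{g>0\}$ throughout.

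So $M_1$ is null-homotopic in the complement of $M_2$, contradicting the nonzero linking number. ∎

### A.6 Proof of Theorem 3

Clearly (c) implies (b), and Theorem 1 shows that (b) implies (a).

Assume (a). Let $\hat M_i$ be $M_i$ together with all points it encloses. For $j\ne i$, its boundary lies in $M_i$ and therefore misses $\hat M_j$.

The sets $\hat M_i$ are disjoint. Otherwise, a boundary point of the compact set $\hat M_i\cap\hat M_j$ would lie on the boundary of one and belong to the other.

Each $\hat M_i$ has connected complement. By Mayer–Vietoris, so does their disjoint union $E$.

Choose distinct unit vectors $w_1,\dots,w_k$ as the rows of $W$. Apply Theorem 2 to the map equal to $w_i$ on $\hat M_i$. Since

$$\langle w_i,w_i\rangle>\langle w_j,w_i\rangle\qquad(j\ne i),$$

a sufficiently accurate approximation separates the classes.

Write $R_i=r_i\circ\phi$, where

$$r_i(y)=\sum_j\langle w_j-w_i,y\rangle_+.$$

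The zero set of $r_i$ is a convex cone containing $w_i$ in its interior. Its preimage $A_i$ is therefore path connected.

Wherever $r_i(y)>0$, scaling $y$ slightly can both increase and decrease $r_i$. Since $\phi$ is open, $R_i$ has no local optimum outside $A_i$, including at points where it is not differentiable.

Finally, the functions $r_i$ have finitely many linear pieces. On each piece where $r_i>0$, the gradient is nonzero, because $\langle\nabla r_i(y),y\rangle=r_i(y)$. Let $\beta>0$ bound the norms of these gradients from below. Almost everywhere outside $A_i$,

$$\|\nabla R_i\|\ge\frac{\beta}{\operatorname{ess\,sup}\|(D\phi)^{-1}\|}>0.$$

This proves (c). ∎

### A.7 Proof of Corollary 4

Sufficiency follows from Theorem 2, since a condition number at most $K$ gives $\|D\phi\|^d\le K^{d-1}\det D\phi$.

Conversely, suppose $E$ has interior points or a disconnected complement. Then there is a nonempty bounded open set $U$ with $\partial U\subset E$.

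Let $f$ be a reflection, and fix $x\in U$. Every continuous map sufficiently close to $f$ on $\partial U$ has degree $-1$ on $U$ over $f(x)$. A quasiregular map has nonnegative degree, so $f|_E$ cannot be approximated. ∎
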